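\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Na}{\mathbb{N}}
\newcommand{\Z}{{\mathbb{Z}_+}}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}

\title{Short Proofs of the Limit Properties of Markov Chains\\
Induced by Recursive Stochastic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many recursive stochastic algorithms replace a contraction operator by
a random operator built from a batch of $n$ samples. Gupta, Chen, Pi,
and Tendolkar proved that if the approximation is consistent uniformly
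on compact sets, then the distribution of the random trajectory
converges weakly to the unit mass on the exact trajectory as
$n\to\infty$. We give an elementary proof whose only probabilistic
estimates are Markov's inequality and the union bound. They confine the
algorithm, with high probability, to an explicit set of paths, and any
sequence of paths taken from these sets converges to the exact
trajectory. The proof needs no tightness, no finite dimensional
distributions, and no theorem on weak convergence. It applies to every
continuous operator on a separable metric space. We also give a short
proof of the same authors' weak law of large numbers for the iterates.
\end{abstract}

\section{Introduction}
Sampling is a standard way to make an iterative algorithm affordable.
Minibatch gradient descent estimates a gradient from $n$ data points,
and empirical value iteration estimates the expectation in the Bellman
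operator from $n$ simulated transitions. In each of these recursive
stochastic algorithms (RSAs), an exact recursion is traded for a random
one:
\[
 y_{k+1}=T(y_k),\qquad \hat z^n_{k+1}=\hat T^n_k(\hat z^n_k),
 \qquad \hat z^n_0=y_0 .
\]
The main theorem of Gupta, Chen, Pi, and Tendolkar
\cite[Section 4]{gupta} says that the second trajectory converges in
distribution to the first as $n\to\infty$, provided that the one-step
error vanishes in probability, uniformly on compact sets.

The difficulty is that this hypothesis concerns deterministic points in
a fixed compact set, whereas the algorithm applies $\hat T^n_k$ at a
random point of a space that need not be locally compact. We avoid the
difficulty by taking no limits at random points. We first compare each
error with its own conditional mean, for fixed $n$ and without asking
whether that mean is small. We then let $n\to\infty$ along
deterministic paths. At that stage the compact set is already at hand:
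it is a convergent sequence together with its limit.

\subsection{Our Contribution}
The two theorems below are due to \cite{gupta}, apart from small gains
in generality. Our contribution lies in their proofs.
\begin{enumerate}
\item We prove the convergence of the distribution of trajectories
(Theorem \ref{thm:main}) directly from the definition of weak*
convergence. The whole argument is in Section \ref{sec:mainproof} and
calls on no auxiliary lemma. It uses neither the completeness of the
space nor the contraction property of $T$.
\item We prove the second main result of \cite{gupta}, the weak law of
large numbers for fixed $n$ (Theorem \ref{thm:lln}), from one
approximation in $L^1$ and one variance bound. No compact set appears
in this argument.
\end{enumerate}

\subsection{Previous Work}
The proof of Theorem \ref{thm:main} in
\cite[Section 8 and Appendix A]{gupta} is adapted from Karr
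\cite{karr}. It reduces the claim to finite dimensional distributions
and inducts on their dimension. The induction step uses Prohorov's
theorem to produce a compact set, three lemmas on uniformly continuous
test functions, an approximation of indicators of closed sets, and the
portmanteau theorem.

The shortest earlier route that we know goes through a general one-step
lemma: kernels that converge along convergent sequences of states carry
weakly convergent laws to weakly convergent laws. See
\cite[Lemma A.1]{vanhandel} and \cite[Lemma C.1]{bortolussi}. This is a
form of the extended continuous mapping theorem
\cite{billingsley,langen,serfozo}. One iterates the lemma to obtain
$\hat z^n_k\to y_k$ in probability for each $k$, and then passes from
coordinates to paths. The lemma, however, contains the difficulty
described above. Its proof has to transfer the hypothesis from
deterministic points to random ones, by tightness, by almost surely
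convergent versions or subsequences, or by a uniform estimate on
shrinking neighborhoods. Our proof needs neither this transfer nor the
passage from the laws of coordinates to the law of the path. An
induction on $k$ remains, but it concerns only sequences of points in a
metric space.

Two of the ideas we use are classical. The compactness of a convergent
sequence with its limit is the usual link between uniform convergence
on compact sets and convergence along sequences. Viewing a perturbed
chain as a pseudo-orbit, that is, a path that obeys the exact recursion
up to a tolerance, is standard in the study of random perturbations
\cite{ruelle,kifer,jacobs} and of stochastic approximation
\cite{benaim}. The point of our proof is to take the tolerance
proportional to the mean error \emph{at the current state}, so that the
probability estimate needs no knowledge of where the chain is. We are
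not aware of an earlier proof of Theorem \ref{thm:main} along these
lines.

The law of large numbers for Feller chains on compact spaces is due to
Breiman \cite{breiman}. The proof of Theorem \ref{thm:lln} in
\cite[Section 9 and Appendix B]{gupta} follows \cite{breiman} and
\cite[Section 18.5]{meyn}. It uses tightness, Ascoli's theorem, and the
strong law for martingales. Our argument instead adapts that of
Furstenberg and Kifer \cite{fk} for compact spaces, in which the
Hahn--Banach theorem splits a function into a part with martingale sums
and a remainder. We measure the remainder in $L^1$ of the invariant
measure rather than in the supremum norm, and this removes the need for
compactness.

\subsection{Outline of the Paper}
Section \ref{sec:problem} sets up the model, and Section
\ref{sec:example} illustrates the difficulty with two examples. The
theorems are stated in Sections \ref{sec:weakconv} and \ref{sec:lln}
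and proved in Sections \ref{sec:mainproof} and \ref{sec:llnproof}.
Section \ref{sec:conclusion} concludes.

\subsection{Notations}
We write $\Na=\{1,2,\ldots\}$ and $\Z=\{0,1,\ldots\}$. For a metric
space $\mathcal A$, the set of bounded continuous real functions on
$\mathcal A$ is $C_b(\mathcal A)$, with supremum norm
$\|\cdot\|_\infty$. Borel probability measures $\nu_n$ converge to
$\nu$ in the weak* sense, written $\nu_n\Rightarrow\nu$, if
$\int f\,d\nu_n\to\int f\,d\nu$ for all $f\in C_b(\mathcal A)$. Bold
letters denote paths, as in $\vx=(x_0,x_1,\ldots)$.

\section{Problem Formulation}\label{sec:problem}
Let $(\X,\rho)$ be a separable metric space and let $T:\X\to\X$ be
continuous. This includes the setting of \cite{gupta}, where $\X$ is
Polish and $T$ is a contraction. Fix $y_0\in\X$ and put
$y_{k+1}=T(y_k)$. For each $n\in\Na$, let $(\hat T^n_k)_{k\in\Z}$ be
random operators on $\X$, and put
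$\hat z^n_{k+1}=\hat T^n_k(\hat z^n_k)$.

\begin{assumption}\label{assm:markov}
For each $n$, the formula $Q_n(B|x)=\mathbb P\{\hat T^n_k(x)\in B\}$
defines a transition kernel that does not depend on $k$, and
$(\hat z^n_k)_{k\in\Z}$ is a Markov chain with this kernel.
\end{assumption}

This holds when $\hat T^n_k(x)=\phi_n(x,\xi^n_k)$ for a measurable map
$\phi_n$ and i.i.d.\ batches $\xi^n_0,\xi^n_1,\ldots$ independent of
$\hat z^n_0$. It is the form in which \cite{gupta} uses its assumption
of i.i.d.\ operators. Indeed, the distribution of the trajectory is
defined there as the law of the chain with kernel $Q_n$.

\subsection{Key Questions}
\subsubsection{Convergence of Distribution of Trajectories}
Give $\X^\Z$ the product topology, in which convergence means
convergence of each coordinate. Since $\X$ is separable, the Borel and
product $\sigma$-algebras on $\X^\Z$ coincide. Start the chain at
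$\hat z^n_0=y_0$, let $\mu_n$ be the law of
$(\hat z^n_0,\hat z^n_1,\ldots)$, and let $\psi$ be the unit mass at
$\vy=(y_0,y_1,\ldots)$. The first question is whether
$\mu_n\Rightarrow\psi$.

\subsubsection{Convergence of Time Average of Iterates}
Now fix $n$ and allow $\hat z^n_0$ to be random. A probability measure
$\pi^n$ is invariant if $\pi^n=\int Q_n(\cdot|x)\,\pi^n(dx)$. The
second question is whether the time averages of $f(\hat z^n_k)$
converge to $\int f\,d\pi^n$.

\section{Motivating Examples}\label{sec:example}
Applications to stochastic gradient descent and empirical value
iteration can be found in \cite[Section 3]{gupta}. The two examples
here show what a proof of $\mu_n\Rightarrow\psi$ has to deal with.

\subsection{Pointwise Consistency}
Let $\X=[0,1]$, $T\equiv0$, and $y_0=0$. Set $\hat T^n_k(1/n)=1$, and
$\hat T^n_k(x)=1/n$ for all other $x$. Then $\hat T^n_k(x)\to T(x)$ for
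every $x$, yet $\hat z^n_2=1$ for all $n$. Thus the error must be
controlled at points that move with $n$.

\subsection{Function Approximation}
Let $\X=\ell_2$, with standard basis $(u_i)$, and let $P_n$ be the
projection on the first $n$ coordinates. Take $T(x)=x/2$ and
$\hat T^n_k(x)=P_nx/2+W_k/n$, where the $W_k$ are i.i.d.\ random
vectors. The error vanishes in probability uniformly on compact sets,
because $P_nx\to x$ uniformly on such sets. However, for any $y\in\X$
and $r>0$, the norm of the error at $y+ru_{n+1}$ tends to $r/2$. Thus
the error does not vanish uniformly on any ball, and one cannot simply
apply the hypothesis to a tube around the exact trajectory.

\section{Weak* Convergence of the Distribution of Trajectories}
\label{sec:weakconv}
The consistency hypothesis is that of \cite[Section 4]{gupta}.

\begin{assumption}\label{assm:consistent}
For all compact $C\subset\X$ and all $\epsilon>0$,
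\[
 \lim_{n\to\infty}\,\sup_{x\in C}\,
 \pr{\rho\big(\hat T^n_0(x),T(x)\big)>\epsilon}=0 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{assm:markov} and \ref{assm:consistent},
$\mu_n\Rightarrow\psi$ as $n\to\infty$.
\end{theorem}
\begin{proof}
See Section \ref{sec:mainproof}.
\end{proof}

As in \cite{gupta}, the random operators need not be continuous, and
their errors need not have any moments.

\section{Averaging of Iterates and the Weak Law of Large Numbers}
\label{sec:lln}
Fix $n$, and write $Fg(x)=\int g(x')\,Q_n(dx'|x)$. Let $\bar\nu_K$ be
the average of the laws of $\hat z^n_0,\ldots,\hat z^n_{K-1}$.

\begin{assumption}\label{assm:unique}
The operator $F$ maps $C_b(\X)$ into itself, the kernel $Q_n$ has a
unique invariant probability measure $\pi^n$, and
$\bar\nu_K\Rightarrow\pi^n$ as $K\to\infty$.
\end{assumption}

The first condition, the Feller property, is built into the definition
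of $F$ in \cite[Section 6]{gupta}. The rest is the weaker of the two
alternative hypotheses offered there. The convergence of $\bar\nu_K$ is
required only for the initial law that is actually used.

\begin{theorem}\label{thm:lln}
Under Assumptions \ref{assm:markov} and \ref{assm:unique}, for every
$f\in C_b(\X)$,
\[
 \frac1K\sum_{k=0}^{K-1}f(\hat z^n_k)\longrightarrow\int f\,d\pi^n
 \qquad\text{as }K\to\infty
\]
in $L^1(\mathbb P)$, and hence in probability.
\end{theorem}
\begin{proof}
See Section \ref{sec:llnproof}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
Let $d=\min\{\rho,1\}$, a metric with the same convergent sequences as
$\rho$, and let
\[
 e_n(x)=\int d\big(x',T(x)\big)\,Q_n(dx'|x)
\]
be the mean one-step error at $x$. This is a Borel function because
$Q_n$ is a kernel. Fix $\delta\in(0,1)$ and consider the Borel set of
paths
\[
 A_n=\Big\{\vx\in\X^\Z:\ x_0=y_0,\quad
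 d\big(x_{k+1},T(x_k)\big)\le\frac{2^{k+1}}{\delta}\,e_n(x_k)
 \ \text{ for all }k\in\Z\Big\}.
\]

\medskip
\noindent{\it Step 1: $\mu_n(A_n)\ge1-\delta$ for every $n$.}
Markov's inequality gives $\mathbb P\{W>c\,\mathbb E W\}\le1/c$ for
every bounded $W\ge0$ and $c>0$, including when $\mathbb EW=0$. Given
$\hat z^n_k$, the variable $d(\hat z^n_{k+1},T(\hat z^n_k))$ has mean
$e_n(\hat z^n_k)$. Hence the chain violates the $k$th inequality in
$A_n$ with probability at most $\delta2^{-k-1}$. These bounds sum to
$\delta$.

\medskip
\noindent{\it Step 2: If $\vx^n\in A_n$ for every $n$, then
$\vx^n\to\vy$.}
We have $x^n_0=y_0$. Suppose that $x^n_k\to y_k$ as $n\to\infty$. Then
$C=\{y_k\}\cup\{x^n_k:n\in\Na\}$ is compact. Since $d\le1$, for every
$\epsilon>0$ we have
\[
 e_n(x^n_k)\le\epsilon+
 \sup_{x\in C}\pr{\rho\big(\hat T^n_0(x),T(x)\big)>\epsilon},
\]
so $e_n(x^n_k)\to0$ by Assumption \ref{assm:consistent}. By the
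definition of $A_n$ and the continuity of $T$,
\[
 d(x^n_{k+1},y_{k+1})\le\frac{2^{k+1}}{\delta}\,e_n(x^n_k)
 +d\big(T(x^n_k),T(y_k)\big)\longrightarrow0 .
\]
By induction, every coordinate converges.

\medskip
\noindent{\it Step 3: Conclusion.}
Let $f\in C_b(\X^\Z)$. Choose $\vx^n\in A_n$ at which $|f-f(\vy)|$ is
within $1/n$ of its supremum over $A_n$. By Step 1,
\[
 \Big|\int f\,d\mu_n-f(\vy)\Big|
 \le|f(\vx^n)-f(\vy)|+\frac1n+2\delta\|f\|_\infty .
\]
By Step 2, the right side tends to $2\delta\|f\|_\infty$. Since
$\delta$ was arbitrary, $\int f\,d\mu_n\to f(\vy)=\int f\,d\psi$.
\qed

\section{Proof of Theorem \ref{thm:lln}}\label{sec:llnproof}
We abbreviate $\pi=\pi^n$ and $z_k=\hat z^n_k$. Bounded continuous
functions determine Borel probability measures on a metric space, so a
probability measure $\nu$ is invariant exactly when
$\int(g-Fg)\,d\nu=0$ for all $g\in C_b(\X)$.

\medskip
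\noindent{\it Step 1: The functions $c+g-Fg$, with $c\in\mathbb R$ and
$g\in C_b(\X)$, are dense in $L^1(\pi)$.}
These functions form a linear subspace. If it is not dense, the
Hahn--Banach theorem and the duality $L^1(\pi)^*=L^\infty(\pi)$ give a
nonzero $h\in L^\infty(\pi)$, with $|h|\le1$, such that
\[
 \int h\,d\pi=0,\qquad \int(g-Fg)\,h\,d\pi=0
 \quad\text{for all }g\in C_b(\X).
\]
Then $(1+h)\,d\pi$ is an invariant probability measure different from
$\pi$, a contradiction.

\medskip
\noindent{\it Step 2: Averaging.}
Fix $f\in C_b(\X)$ and $\epsilon>0$. By Step 1, we can write
$f=c+g-Fg+r$ with $\int|r|\,d\pi<\epsilon$. The Feller property gives
$r\in C_b(\X)$, and integrating against $\pi$ gives
$|c-\int f\,d\pi|<\epsilon$. With $D_k=g(z_{k+1})-Fg(z_k)$, we have
\[
 \sum_{k=0}^{K-1}(g-Fg)(z_k)=g(z_0)-g(z_K)+\sum_{k=0}^{K-1}D_k .
\]
Since $\ex{D_k\mid z_0,\ldots,z_k}=0$, the $D_k$ are orthogonal. They
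are bounded by $2\|g\|_\infty$, so the last sum has $L^2$ norm at most
$2\|g\|_\infty\sqrt K$. Therefore
\[
 \mathbb E\,\Big|\frac1K\sum_{k=0}^{K-1}f(z_k)-\int f\,d\pi\Big|
 \le\epsilon+\frac{4\|g\|_\infty}{\sqrt K}+\int|r|\,d\bar\nu_K .
\]
Because $|r|\in C_b(\X)$, the right side tends to
$\epsilon+\int|r|\,d\pi<2\epsilon$ as $K\to\infty$. Since $\epsilon$
was arbitrary, the theorem follows. \qed

\begin{remark}
In Step 1, both measures $(1\pm h)\,d\pi$ are invariant, and their
midpoint is $\pi$. Uniqueness can therefore be weakened to the
requirement that $\pi^n$ be an extreme point of the set of invariant
probability measures.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The convergence of the trajectories of an RSA splits into two
independent facts. With high probability, every one-step error is at
most a prescribed multiple of its conditional mean, and this requires
no consistency assumption. Paths that obey these bounds converge to the
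exact trajectory, and this is a deterministic statement. Keeping the
two facts apart removes the weak convergence theory from the proof. For
time averages, approximation in $L^1$ of the invariant measure takes
the place of tightness and equicontinuity.

\end{document}
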